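# The Optimal Linear Rate of Stochastic Frank-Wolfe Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb, Iyengar and Zhou proved that stochastic away-step and pairwise Frank-Wolfe algorithms converge linearly in the number of iterations, provided that the batches grow exponentially. We give variants with a fixed batch size whose linear rate, measured in gradient evaluations, is optimal for large finite sums. For $n$ smooth components, condition number $\kappa$ and large $\nu=n/\kappa^2$, the bound on the optimality gap shrinks by a factor $O(1/(\nu\log\nu))$ for every $n$ gradient evaluations. The number of linear optimizations is logarithmic in the accuracy and independent of $n$. We also prove that no randomized algorithm has a factor of smaller order, even if projections are free. The upper bound comes from sampling the components according to their position in a queue, and the lower bound from counting subsequences.

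## 1 Introduction

**Motivation.** Frank-Wolfe (FW) methods replace projections by calls to a linear optimization (LO) oracle, and stochastic methods replace full gradients by component gradients. Goldfarb, Iyengar and Zhou [1] combined the two on polytopes. Their Theorem 1 shows that the away-step algorithm ASFW reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ LO calls. However, it uses $O(\epsilon^{-4\eta})$ gradients, where their exponent $\eta=\log(1-\rho)/\log(1-\beta)$ exceeds one because $\beta<\rho$. The rate of their pairwise algorithm PSFW also involves the factorial of the number of vertices. We ask how fast the gap can decrease per gradient evaluation while the number of LO calls stays logarithmic.

**Contribution.** Call $n$ gradient evaluations a *pass*. Theorem 1 gives away-step and pairwise algorithms that, after one initial pass, converge with the per-pass factor

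$$O\Big(\frac{\kappa^2}{n\log(n/\kappa^2)}\Big).$$

The components need not be convex. If they are, the factor $O(\kappa/n)$ is also available. Neither factor depends on the polytope or on the dimension, and both rates also hold almost surely.

Theorem 3 shows that the first factor is optimal up to a universal constant, among all randomized algorithms. Under the assumptions of [1], with $\kappa\ge10$ fixed, the optimal factor is therefore $\Theta(1/(n\log n))$. To our knowledge, both bounds are new even when projections are allowed. For convex components we also determine the leading constant of the gradient complexity when $n/\kappa$ is large.

**Related Work.** Linear convergence of deterministic away-step and pairwise methods is established in [3], and the geometric constant we use is from [4]. Conditional gradient sliding [7] needs $O(1/\epsilon)$ stochastic gradients and $O(1/\epsilon)$ LO calls for strongly convex objectives. For finite sums, STORC [8] needs $O((n+\kappa^2)\log(1/\epsilon))$ gradients but still $O(1/\epsilon)$ LO calls. The semi-stochastic away-step method [2] converges linearly by letting the batch grow to $n$. Acceleration is combined with away steps, for exact gradients, in [9, 10].

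The closest earlier work is by Hannah, Liu, O'Connor and Yin [15]. They show that Prox-SVRG [14], which uses projections, needs only $O(n+n\log(1/\epsilon)/\log(n/\kappa))$ gradients when $n\gg\kappa$. Lower bounds of this order, up to constants, are known for oblivious methods and for linear-span methods with prescribed sampling [15, 16, 17]. For unrestricted randomized methods, [18] gives $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$. These results do not determine the leading constant, and hence not the order of the per-pass factor. The $\Omega(n\log(1/\epsilon))$ bound of [19] assumes i.i.d. indices and does not apply to our sampling rule.

Several of our ingredients are borrowed. The outer loop is accelerated stochastic approximation [11] with inexact subproblems [12], solved by FW steps as in [7]. Removing several active vertices after one LO call follows [5, 6]. The gradient table is that of SAGA [13], whose cyclic and non-uniform relatives appear in [21, 22]. Hiding a sparse instance from a randomized algorithm follows [18, 20]. What we add is the queue sampling rule with its potential function, and the lower bound by subsequences.

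| Algorithm | Component gradients | LO calls | Projections |
|---|---|---|---|
| Away-step FW [3] | $O(n\kappa\Gamma^2\Lambda)$ | $O(\kappa\Gamma^2\Lambda)$ | no |
| ASFW [1] | $O(\epsilon^{-4\eta})$ | $O(\log(1/\epsilon))$ | no |
| STORC [8] | $O((n+\kappa^2)\Lambda)$ | $O(LD^2/\epsilon)$ | no |
| Prox-SVRG [15] | $O\big(n+\frac{n\Lambda}{\log(n/\kappa)}\big)$ | none | yes |
| Theorem 1, (C) | $n+\frac{n\Lambda}{\log(n/\kappa)-O(1)}$ | $O(\Gamma^2\sqrt\kappa\log(2\kappa)\Lambda)$ | no |
| Theorem 1, (S) | $n+\frac{n\Lambda}{\log\nu+\log\log\nu-O(1)}$ | $O(\Gamma^2\sqrt\kappa\log(2\kappa)\Lambda)$ | no |
| Lower bound, (S) | $\frac{n(\Lambda-O(\log\log\nu))}{\log\nu+\log\log\nu+O(1)}$ | unlimited | unlimited |

*Table 1: Cost of an $\epsilon$-accurate solution for large $n$. Here $\Lambda=\log(7\Delta/\epsilon)$ and $\nu=n/\kappa^2$; the other symbols are defined below. The ASFW row shows only the dependence on $\epsilon$.*

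**Problem description.** We study

$$\min_{x\in\mathcal P}\Big\{F(x)=\frac1n\sum_{i=1}^nf_i(x)\Big\},\tag{P1}$$

where $\mathcal P\subset\mathbb R^p$ is a polytope with vertex set $V$, $|V|\ge2$, and Euclidean diameter $D$. We use two sets of assumptions.

- **(S)** Each $f_i:\mathbb R^p\to\mathbb R$ has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex.
- **(C)** Assumption (S) holds and each $f_i$ is convex.

The setting of [1], in which every component is strongly convex, satisfies (C). Let $x^*$ be the minimizer and $x_1$ the starting point. Put $\kappa=L/\mu$, $h(x)=F(x)-F(x^*)$ and $\Delta=h(x_1)$. The facial distance [4] is

$$\delta=\min_{\mathcal G}\ \operatorname{dist}\big(\mathcal G,\operatorname{conv}(V\setminus\mathcal G)\big),$$

where $\mathcal G$ ranges over the nonempty proper faces. Put $\Gamma=D/\delta\geq 1$. The letter $C$ denotes universal constants that may change from line to line.

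## 2 Queued Variants of the Stochastic Frank-Wolfe Algorithm

The algorithms have one free parameter $\gamma\ge1$, which will be the rate per pass. Define

$$\theta=\frac1{2\sqrt\kappa},\qquad b=\frac n\gamma,\qquad m=\Big\lfloor\frac{\theta b}4\Big\rfloor,\qquad J=\lceil4\Gamma^2\log(288\kappa^2)\rceil,$$

$$\Phi_r=\frac{1-b^2/(b+r)^2}{1-b^2/(b+n)^2}\quad(0\le r\le n),\qquad\varphi_r=\Phi_r-\Phi_{r-1}\quad(1\le r\le n).$$

Thus $\varphi$ is a probability distribution on $\{1,\dots,n\}$. Any upper bound on $\Gamma$ may be used in $J$.

**Algorithm 1 (Queued Stochastic Frank-Wolfe).** Input: $x_1\in\mathcal P$, written as a convex combination of vertices.

1. Set $z_1=x_1$ and $G_i=\nabla f_i(x_1)$ for all $i$. Arrange the indices in a queue $(i_1,\dots,i_n)$ in uniformly random order.
2. For $k=1,2,\dots$:
   - (a) Set $y_k=(x_k+\theta z_k)/(1+\theta)$ and $\bar z_k=(1-\theta)z_k+\theta y_k$.
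   - (b) Let $g_k$ be the mean of $m$ successive outputs of Procedure QG at $y_k$.
   - (c) Starting from $z_k$, apply Procedure FWS $J$ times with target $\bar z_k-\theta g_k/\mu$. Call the result $z_{k+1}$.
   - (d) Set $x_{k+1}=(1-\theta)x_k+\theta z_{k+1}$.

**Procedure QG (Queued Gradient).** Input: a point $y$.

1. Draw a position $r$ with probability $\varphi_r$, and let $i=i_r$.
2. Output $\hat g=\frac1n\sum_lG_l+\dfrac{\nabla f_i(y)-G_i}{n\varphi_r}$.
3. Replace $G_i$ by $\nabla f_i(y)$ and move $i$ to position $n$. The indices that were behind $i$ advance by one position.

Each call evaluates one gradient. Given everything before the call, $\hat g$ has mean $\nabla F(y)$. Most draws fall among the $O(n/\gamma)$ components that have waited longest.

**Procedure FWS (Frank-Wolfe Step).** Input: a point $u=\sum_{l=1}^s\alpha_lv_l$ with $v_l\in V$, $\alpha_l>0$ and $\sum_l\alpha_l=1$, and a target $c$.

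1. Set $d=u-c$ and call the oracle for $v_0\in\arg\min_{v\in V}\langle d,v\rangle$. Order the active vertices so that $q_l=\langle d,v_l-v_0\rangle$ is nonincreasing in $l\geq1$.
2. Build a polygonal path $u(t)$ from $u(0)=u$ by one of the following rules.
   - *Pairwise.* For $l=1,\dots,s$, move with velocity $v_0-v_l$ for time $\alpha_l$.
   - *Away-step.* For $l=1,2,\dots$, let $u'$ be the current endpoint and $\alpha'$ the weight of $v_l$ in it. If $\langle d,v_0+v_l-2u'\rangle\le0$, move with velocity $v_0-u'$ for time $1$ and stop. Otherwise move with velocity $u'-v_l$ for time $\alpha'/(1-\alpha')$, which removes $v_l$.
3. Return the point of the path closest to $c$, together with its weights.

The away-step test succeeds at the latest when one vertex remains. Both paths therefore lie in $\mathcal P$ and last for time at least $1$. Step 3 is a closed-form line search on each segment. The vertex representation may be reduced by Carathéodory's theorem at any time.

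## 3 Convergence Proof

We prove four lemmas and then the main theorem. The first lemma shows that every LO call makes progress, so that drop steps and swap steps need not be counted. Its geometric part is the argument of [4].

**Lemma 1.** *Let $Q(u)=\frac12\|u-c\|^2$, and let $\hat u$ minimize $Q$ on $\mathcal P$. Under either rule, the output $u^+$ of Procedure FWS satisfies*
$$Q(u^+)-Q(\hat u)\le\Big(1-\frac1{4\Gamma^2}\Big)\big(Q(u)-Q(\hat u)\big).$$

*Proof.* Assume $u\neq\hat u$. Let $A_l=\alpha_1+\dots+\alpha_l$, and define the nonincreasing function $q(t)=q_l$ for $t\in[A_{l-1},A_l)$.

The $l$-th segment of either path starts at time at least $A_{l-1}$, because away steps only increase the weights of the remaining vertices. On that segment, $\langle d,u(t)\rangle$ has slope at most $-q_l/2$. For the away-step rule this holds because the two candidate slopes sum to $-q_l$ and the smaller is chosen. The speed is at most $D$. Hence, for $t\le1$,

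$$\langle d,u(t)-u\rangle\le-\frac12\int_0^tq,\qquad\|u(t)-u\|\le Dt.$$

Among the weight vectors on $V$ that represent $\hat u$, choose $\hat\alpha$ closest to $\alpha$ in $\ell_1$. Write $\alpha-\hat\alpha=\tau(a-a')$, where $a,a'$ are probability vectors with disjoint supports. Then $\tau a\le\alpha$ and $\tau\le1$. Let $\bar a,\bar a'$ be the points they represent, and let $\mathcal G$ be the smallest face containing $\bar a'$.

The point $\bar a'$ has a representation $a''$ that is positive on every vertex of $\mathcal G$. If $a$ were positive on such a vertex, then $\alpha-\tau a+\tau a''$ would be a closer representation of $\hat u$. So $\bar a\in\operatorname{conv}(V\setminus\mathcal G)$, and $\|u-\hat u\|=\tau\|\bar a-\bar a'\|\ge\tau\delta$. Also, since $\tau a\le\alpha$,

$$\langle d,u-\hat u\rangle\le\tau\langle d,\bar a-v_0\rangle\le\int_0^\tau q.$$

For $t\in[0,1]$ we have $\int_0^{t\tau}q\ge t\int_0^\tau q$, and therefore

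$$Q(u(t\tau))-Q(u)\le-\frac t2\langle d,u-\hat u\rangle+\frac{t^2\Gamma^2}2\|u-\hat u\|^2.$$

Substitute $\langle d,u-\hat u\rangle=Q(u)-Q(\hat u)+\frac12\|u-\hat u\|^2$ and take $t=1/(2\Gamma^2)$. ∎

Let $\mathbb E_k$ denote expectation given the history before iteration $k$, and put

$$\mathcal E_k=h(x_k)+\frac\mu2\|z_k-x^*\|^2.$$

We drop the index $k$ when it is fixed. Since $h(x)\ge\frac\mu2\|x-x^*\|^2$ on $\mathcal P$, we have $\mathcal E_1\le2\Delta$ and

$$\|y-x^*\|^2\le\frac{2\mathcal E}\mu,\qquad\max\{\|y-x\|^2,\|\bar z-z\|^2\}\le\theta^2\|z-x\|^2\le\frac{\mathcal E}L.\tag{1}$$

**Lemma 2.** *Assume (S). Suppose step (b) uses any estimator for which $e_k=g_k-\nabla F(y_k)$ satisfies $\mathbb E_ke_k=0$. Then*
$$\mathbb E_k\mathcal E_{k+1}\le\Big(1-\frac\theta2\Big)\mathcal E_k+\frac1{2L}\mathbb E_k\|e_k\|^2.$$

*Proof.* Write $x^+,z^+,\mathcal E^+$ for the next values. Let $Q(u)=\theta\langle g,u\rangle+\frac\mu2\|u-\bar z\|^2$, let $\hat z$ minimize $Q$ on $\mathcal P$, and put $\xi=Q(z^+)-Q(\hat z)$. Strong convexity of $Q$ gives $\frac\mu2\|z^+-\hat z\|^2\le\xi$ and

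$$\theta\langle g,z^+-x^*\rangle\le\frac\mu2\big(\|\bar z-x^*\|^2-\|z^+-\bar z\|^2-\|\hat z-x^*\|^2\big)+\xi.$$

The definitions imply $x^+-y=\theta(z^+-\bar z)$. Apply smoothness between $y$ and $x^+$, convexity between $y$ and $x$, and strong convexity between $y$ and $x^*$. This gives

$$h(x^+)\le(1-\theta)h(x)-\frac{\theta\mu}2\|y-x^*\|^2+\theta\langle g-e,z^+-x^*\rangle+\frac\mu8\|z^+-\bar z\|^2.$$

Combine these two inequalities with

$$\|\bar z-x^*\|^2\le(1-\theta)\|z-x^*\|^2+\theta\|y-x^*\|^2,\qquad-\theta\langle e,z^+-\bar z\rangle\le\frac\mu4\|z^+-\bar z\|^2+\frac{\|e\|^2}{4L}.$$

We obtain

$$h(x^+)+\frac\mu2\|\hat z-x^*\|^2\le(1-\theta)\mathcal E-\theta\langle e,\bar z-x^*\rangle+\frac{\|e\|^2}{4L}+\xi.$$

By Young's inequality, $\mathcal E^+$ is at most $1+\theta/4$ times the left side, plus $(1+4/\theta)\xi$. Since $\theta\le1/2$,

$$\mathbb E_k\mathcal E^+\le\Big(1-\frac{3\theta}4\Big)\mathcal E+\frac9{32L}\mathbb E_k\|e\|^2+\frac6\theta\,\mathbb E_k\xi.\tag{2}$$

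It remains to bound $\xi$. The affine function $\ell(u)=\langle\nabla F(x^*),u-x^*\rangle$ satisfies $0\le\ell\le h$ on $\mathcal P$. By step (d), or by $z_1=x_1$ when $k=1$, we have $\theta\ell(z)\le\ell(x)\le h(x)$. Put $g'=g-\nabla F(x^*)$. Then

$$\begin{aligned}Q(z)-Q(\hat z)&\le h(x)+\theta\langle g',z-\hat z\rangle+\frac\mu2\|z-\bar z\|^2-\frac\mu2\|\hat z-\bar z\|^2\\&\le h(x)+\mu\|z-\bar z\|^2+\frac{\|g'\|^2}{4L}\ \le\ 3\kappa\mathcal E+\frac{\|e\|^2}{2L}.\end{aligned}$$

The second step splits $z-\hat z$ at $\bar z$ and applies Young's inequality twice. The last uses (1) and $\|g'\|^2\le2L^2\|y-x^*\|^2+2\|e\|^2$.

By Lemma 1 and the choice of $J$, we have $\xi\le(Q(z)-Q(\hat z))/(288\kappa^2)$. Hence $6\xi/\theta\le\theta\mathcal E/4+\|e\|^2/(48L)$. Insert this in (2). ∎

Next we bound the quantities $Z_i(y)=\|\nabla f_i(y)-\nabla f_i(x^*)\|^2$.

**Lemma 3.** *Under (S), $Z_i(y_k)\le2L\kappa\mathcal E_k$ for every $i$. Under (C), $\frac1n\sum_iZ_i(y_k)\le6L\mathcal E_k$.*

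*Proof.* The first claim follows from (1). A convex function with $L$-Lipschitz gradient satisfies
$$Z_i(x)\le2L\big[f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big].$$
Averaging gives $\frac1n\sum_iZ_i(x)\le2Lh(x)$ on $\mathcal P$. Now use $Z_i(y)\le2Z_i(x)+2L^2\|y-x\|^2$ and (1). ∎

The last lemma assigns a weight to each position of the queue. The weight accounts for all the variance that a table entry at that position will cause before it is replaced.

**Lemma 4.** *Suppose $4\le b\le n\le b^2$. Then*
$$\frac{2b^2}{(b+r)^3}\le\varphi_r\le\frac3b.\tag{3}$$
*Moreover, the recursion*
$$\Phi_rw_r-\Phi_{r-1}w_{r-1}=\frac{w_r}b+\frac1{\varphi_r},\qquad w_0=0,\tag{4}$$
*defines positive numbers $w_1,\dots,w_n$ with*
$$\frac1b\sum_rw_r+\sum_r\frac1{\varphi_r}=w_n\le Cb^2e^\gamma.\tag{5}$$

*Proof.* The denominator of $\Phi_r$ lies in $[3/4,1]$, and the increment of the numerator is $\int_{r-1}^r2b^2(b+t)^{-3}dt$. This gives (3). Put $a_r=1/(b\Phi_r)$. Then

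$$a_r\le\frac{(b+r)^2}{br(r+2b)}=\frac1b+\frac12\Big(\frac1r-\frac1{r+2b}\Big)\le\frac34.$$

Equation (4) reads $(1-a_r)\Phi_rw_r=\Phi_{r-1}w_{r-1}+1/\varphi_r$. So the weights are positive, and since $\Phi_n=1$,

$$w_n=\sum_{r=1}^n\frac1{\varphi_r}\prod_{s=r}^n(1-a_s)^{-1}.$$

Summing (4) over $r$ gives the equality in (5). For the inequality, use $-\log(1-a)\le a+2a^2$ on $[0,3/4]$ together with

$$\sum_{s=1}^na_s^2\le\frac{2n}{b^2}+\frac12\sum_{s\ge1}s^{-2}\le3,\qquad\sum_{s=r}^na_s\le\frac{n-r+1}b+\frac1{2r}+\frac12\log\Big(1+\frac{2b}r\Big).$$

The product is thus at most $Ce^{\gamma-r/b}\sqrt{1+2b/r}$. By (3),

$$w_n\le Cbe^\gamma\sum_{r\ge1}(1+r/b)^3e^{-r/b}\sqrt{1+2b/r}\le Cb^2e^\gamma\int_0^\infty e^{-t/2}\sqrt{1+2/t}\,dt.$$

The last step uses $(1+t)^3e^{-t}\le Ce^{-t/2}$ and the monotonicity of the integrand. The integral is finite. ∎

We can now prove the main result.

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Let $\gamma\ge1$, and suppose that either*

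$$\text{(S) holds and }\ \frac{e^\gamma}\gamma\le\frac{c_0n}{\kappa^2},\qquad\text{or}\qquad\text{(C) holds and }\ e^\gamma\le\frac{c_0n}\kappa.$$

*Run Algorithm 1 with either rule in Procedure FWS. Then $k$ iterations use $n+km$ gradient evaluations and $kJ$ LO calls, and*

$$\mathbb E\{F(x_{k+1})-F(x^*)\}\le6\Delta\exp\Big(-\gamma\,\frac{km}n\Big)\le6\Delta\exp\Big(-\frac k{16\sqrt\kappa}\Big).$$

*Proof.* Either hypothesis gives $b\ge\kappa e^\gamma/(c_0\gamma^2)$. For $c_0\le1/8$, it follows that $b\ge8\kappa$ and $b\ge\gamma$. So Lemma 4 applies, $\theta b\ge4$, and

$$\theta/8\le m/b\le\theta/4.\tag{6}$$

*One draw.* For the current table and queue, define

$$T_r=\|G_{i_r}-\nabla f_{i_r}(x^*)\|^2,\qquad Y=\sum_rw_rT_r.$$

Condition on everything before a call of Procedure QG at $y$, and let $Y'$ be the value of $Y$ after the call. The entry at position $r$ advances with probability $\Phi_{r-1}$, stays with probability $1-\Phi_r$, and is otherwise replaced. By (4), its expected new weight is

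$$\Phi_{r-1}w_{r-1}+(1-\Phi_r)w_r=\Big(1-\frac1b\Big)w_r-\frac1{\varphi_r}.$$

The new entry receives weight $w_n$. Therefore

$$\mathbb EY'=\Big(1-\frac1b\Big)Y-\sum_r\frac{T_r}{\varphi_r}+w_n\sum_r\varphi_rZ_{i_r}(y).$$

On the other hand,

$$\mathbb E\|\hat g-\nabla F(y)\|^2\le\frac1{n^2}\sum_r\frac{\|\nabla f_{i_r}(y)-G_{i_r}\|^2}{\varphi_r}\le\frac2{n^2}\sum_r\frac{T_r+Z_{i_r}(y)}{\varphi_r}.$$

The terms $T_r/\varphi_r$ cancel when we add the two relations:

$$\mathbb EY'+\frac{n^2}2\mathbb E\|\hat g-\nabla F(y)\|^2\le\Big(1-\frac1b\Big)Y+R,\qquad R=\sum_r\Big(w_n\varphi_r+\frac1{\varphi_r}\Big)Z_{i_r}(y).\tag{7}$$

*The term $R$.* Let $y=y_k$. Under (S), the coefficients in $R$ sum to at most $2w_n$ by (5). Lemma 3 and $b=n/\gamma$ give

$$R\le CL\kappa b^2e^\gamma\mathcal E_k=C\,\frac{\kappa^2e^\gamma}{\gamma n}\,\mu n^2b\,\mathcal E_k.$$

Under (C), each coefficient is at most $Cbe^\gamma+\frac b2(1+\gamma)^3\le Cbe^\gamma$ by (3) and (5). Lemma 3 gives

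$$R\le CLnbe^\gamma\mathcal E_k=C\,\frac{\kappa e^\gamma}n\,\mu n^2b\,\mathcal E_k.$$

We now fix $c_0$ so small that, in both cases and for every order of the queue,

$$R\le\Xi\,\mathcal E_k,\qquad\Xi=\mu n^2b/256.$$

By (6), this constant satisfies

$$\frac{2\Xi}{Ln^2m}=\frac b{128\kappa m}\le\frac\theta4.\tag{8}$$

*One iteration.* Let $Y_k$ be the value of $Y$ at the start of iteration $k$. The errors of the $m$ draws are martingale differences, so $m^2\mathbb E_k\|e_k\|^2$ is the sum of their second moments. Iterate (7) over these draws and use $(1-1/b)^m\ge1/2$:

$$\mathbb E_kY_{k+1}+\frac{n^2m^2}4\mathbb E_k\|e_k\|^2\le e^{-m/b}Y_k+m\,\Xi\,\mathcal E_k.$$

Multiply by $2/(Ln^2m^2)$ and add Lemma 2. The variance terms cancel. Define

$$\Psi_k=\mathcal E_k+\frac{2Y_k}{Ln^2m^2}.$$

Then (8) and $1-\theta/4\le e^{-m/b}$ yield

$$\mathbb E_k\Psi_{k+1}\le e^{-m/b}\Psi_k.\tag{9}$$

*The initial value.* Initially $T_r=Z_{i_r}(y_1)$ and the order is uniform. With $\bar Z=\frac1n\sum_iZ_i(y_1)$, (5) gives

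$$\mathbb EY_1=\bar Z\sum_rw_r\le bw_n\bar Z=b\,\mathbb E\Big[w_n\sum_r\varphi_rZ_{i_r}(y_1)\Big]\le b\,\Xi\,\mathcal E_1.$$

By (6) and (8), $\mathbb E\Psi_1\le3\mathcal E_1\le6\Delta$. The theorem follows from (9), $h(x_{k+1})\le\Psi_{k+1}$ and (6). ∎

**Remark.** Over one pass the error falls by $e^{-\gamma}$. The table error is therefore concentrated on the oldest $n/\gamma$ entries, and this is the source of the factor $\gamma$ in the first hypothesis. The distribution $\varphi$ has two properties that exploit this. Its tail is heavy enough for the younger entries to be sampled with small variance. Its mean is $O(n/\gamma)$, so few evaluations are spent early.

**Corollary 1.** *In the setting of Theorem 1, for every $\varrho\in(0,1)$, with probability at least $1-\varrho$,*
$$h(x_{k+1})\le\frac{6\Delta}\varrho\,e^{-\gamma km/n}\quad\text{for all }k\geq0.$$
*In particular, almost every sample path converges at the rate of Theorem 1.*

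*Proof.* By (9), $e^{km/b}\Psi_{k+1}$ is a nonnegative supermartingale. Apply its maximal inequality. ∎

**Corollary 2.** *In the setting of Theorem 1, let $0<\epsilon\le\Delta$. Algorithm 1 attains $\mathbb Eh\le\epsilon$ with at most*
$$n+\frac n\gamma\log\frac{7\Delta}\epsilon\ \text{ gradient evaluations and }\ O\Big(\Gamma^2\sqrt\kappa\,\log(2\kappa)\log\frac{7\Delta}\epsilon\Big)\ \text{ LO calls.}$$
*Under (S), if $\nu=n/\kappa^2\ge e/c_0$, one may take $e^\gamma=c_0\nu\log(c_0\nu)$. Under (C), if $n/\kappa\ge e/c_0$, one may take $e^\gamma=c_0n/\kappa$.*

*Proof.* Take $k=\lceil(b/m)\log(6\Delta/\epsilon)\rceil$ and use $m\le b/8\le b\log(7/6)$. The first choice of $\gamma$ is admissible because $\gamma\ge\log(c_0\nu)\ge1$. The second is immediate. ∎

The bound of [1] does not involve $n$, so it could be smaller than Corollary 2 at low accuracy. The next theorem covers that range and needs no relation between $n$ and $\kappa$. It carries the standard arguments of [11, 14, 15] over to the LO model. Let $\sigma^2=\frac1n\sum_i\|\nabla f_i(x^*)-\nabla F(x^*)\|^2$.

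**Theorem 2.** *Assume (C). Omit the table and the queue, and let $g_k$ be the mean of $m_k$ i.i.d. component gradients at $y_k$, as in [1].*

*(i) For $0<\epsilon\le\Delta$ and suitable $m_k$, the accuracy $\mathbb Eh\le\epsilon$ is attained with $O(\sigma^2/(\mu\epsilon)+\kappa\log(2\Delta/\epsilon))$ gradient evaluations and as many LO calls, in order, as in Corollary 2.*

*(ii) With $\nabla F(x_1)$ as a control variate, $\mathbb Eh\le q\Delta$ is attained with $n+O(\kappa/q)$ gradient evaluations, for any $q\in(0,1)$.*

*Proof.* (i) By Lemma 3, one sample has variance at most $2\sigma^2+12L\mathcal E_k$. Put
$$\Delta_k=2\Delta(1-\theta/8)^{k-1},\qquad m_k=\Big\lceil\max\Big\{\frac{24}\theta,\frac{8\sigma^2}{L\theta\Delta_k}\Big\}\Big\rceil.$$
Lemma 2 gives $\mathbb E\mathcal E_{k+1}\le(1-\theta/4)\mathbb E\mathcal E_k+\theta\Delta_k/8$. By induction, $\mathbb E\mathcal E_k\le\Delta_k$. Stop when $\Delta_k\le\epsilon$ and sum the batch sizes. Upper bounds on $\sigma^2$ and $\Delta$ may replace them throughout.

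(ii) Apply (i) to the functions $f_i(x)-\langle\nabla f_i(x_1)-\nabla F(x_1),x\rangle$. They have average $F$ and satisfy (C). Their variance at $x^*$ is at most $\frac1n\sum_iZ_i(x_1)\le2L\Delta$. With this bound in place of $\sigma^2$, the batch sizes do not depend on $\Delta$. ∎

**Remark.** Repeating (ii) with the best $q$ gives the per-pass factor $O\big(\frac\kappa n\log\frac n\kappa\big)$. For fixed $\kappa$, Theorem 1 improves on this by a factor of order $\log^2n$ in every pass.

## 4 Lower Bound

A *query* is a pair $(i,x)\in\{1,\dots,n\}\times\mathcal P$, and its answer is $(f_i(x),\nabla f_i(x))$. An algorithm may be randomized, may choose its queries adaptively, and knows $\mathcal P$ completely. It outputs a point $\hat x\in\mathcal P$. Let $U_1,U_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and put

$$P_j(T)=\mathbb P\{U_1+\dots+U_j>T\}.$$

**Lemma 5.** *Fix any sequence of $T$ letters from $\{1,\dots,n\}$. At least a fraction $P_j(T)$ of the $n^j$ words of length $j$ are not subsequences of it.*

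*Proof.* Extend the sequence by repeating $1,\dots,n$ forever. Match a uniformly random word greedily, one letter at a time. From any position, the waiting times for the $n$ letters are distinct positive integers. Each waiting time is therefore at least its rank among them. The ranks of the successive random letters are independent and uniform on $\{1,\dots,n\}$. The word is a subsequence of the original sequence only if the waiting times sum to at most $T$. ∎

**Theorem 3.** *Let $\kappa\ge10$. Put $\nu=n/\kappa^2$ in case (S) and $\nu=n/\kappa$ in case (C), and assume $\nu\ge1$. For all integers $T\ge0$ and $j\ge1$, there are a simplex $\mathcal P$ with vertex $x_1=0$ and a finite family of problems (P1) on it with the following properties. All satisfy the respective assumption and have the same initial gap $\Delta>0$. Every algorithm that makes at most $T$ queries has, on one of them,*

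$$\mathbb Eh(\hat x)\ge\frac\Delta{128}\,(256\nu)^{1-j}\,P_j(T).$$

*In case (C), every component is $\mu$-strongly convex, as assumed in [1].*

*Proof.* We take $\mu=1$ and $L=\kappa$.

*A quadratic on a tree.* Let $\mathcal W$ be the set of words of lengths $1,\dots,j$ over $\{1,\dots,n\}$. Choose an injection $\pi:\mathcal W\to\{1,\dots,p\}$, where $p$ is fixed later, and write $x_w$ for the coordinate $x_{\pi(w)}$. Define

$$\psi(s,t)=-\beta st,\ \ \beta=\frac\kappa4\quad\text{in case (S)},\qquad\psi(s,t)=\frac12(s-\beta t)^2,\ \ \beta=\frac{\sqrt\kappa}2\quad\text{in case (C)}.$$

For a function $\chi$ on $\mathbb R^2$, set

$$f_i^\chi(x)=\|x\|^2-x_{(i)}+\sum_{1\le|w|<j}\chi(x_w,x_{wi}),\qquad F^\chi=\frac1n\sum_if_i^\chi.$$

Here $(i)$ is the one-letter word, and $wi$ is $w$ followed by $i$.

Suppose that at every point $\nabla^2\chi$ is within $1/4$, in operator norm, of $\omega\nabla^2\psi$ for some $\omega\in[0,1]$. Each coordinate occurs in at most two terms of the sum in $f_i^\chi$, so these deviations change the Hessian by at most $1/2$. In case (C), it follows that

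$$I\preceq\nabla^2f_i^\chi\preceq\big(\tfrac52+2(1+\beta^2)\big)I\preceq\kappa I.$$

In case (S), $\|\nabla^2f_i^\chi\|\le\frac52+2\beta\le\kappa$. Moreover, for any vector $v$,

$$\frac\beta n\sum_{w,i}2|v_wv_{wi}|\le\frac\beta n\sum_{w,i}\Big(\frac{v_w^2}{\sqrt n}+\sqrt n\,v_{wi}^2\Big)\le\frac{2\beta}{\sqrt n}\|v\|^2\le\frac12\|v\|^2,$$

so $\nabla^2F^\chi\succeq I$. Thus the required assumption holds in both cases.

Take first $\chi=\psi$, and let $x^*$ be the unconstrained minimizer. The Hessian of $F^\psi$ is positive definite and has diagonal entries at most $4$. Its entry is $-\beta/n$ at each pair $\{w,wi\}$, and its other off-diagonal entries vanish. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so $x^*\ge0$. The stationarity equations then give $4x^*_{(i)}\ge1/n$ and $4x^*_{wi}\ge\beta x_w^*/n$. Hence, for every $w\in\mathcal W$,

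$$x_w^*\ge\zeta:=\frac1{4n}\Big(\frac\beta{4n}\Big)^{j-1},\qquad\text{and}\qquad n^j\zeta^2\ge\frac{(256\nu)^{1-j}}{16n}.\tag{10}$$

Also $\Delta:=F^\psi(0)-F^\psi(x^*)\le\frac12\|\nabla F^\psi(0)\|^2=1/(2n)$.

*Flattening near zero.* Now let $\chi(u)=\omega(\log\|u\|)\,\psi(u)$ and $\chi(0)=0$. Here $\omega:\mathbb R\to[0,1]$ is smooth, vanishes on $(-\infty,\log2c]$, and equals $1$ on $[\log(\zeta/2),\infty)$. Because $\psi$ is homogeneous of degree two,

$$\|\nabla^2\chi-\omega\nabla^2\psi\|\le C\,\|\nabla^2\psi\|\,(|\omega'|+|\omega''|).$$

By taking $c\in(0,\zeta/4)$ small enough, we can make $\omega$ vary so slowly that the right side is at most $1/4$. Put $f_i=f_i^\chi$.

The function $F$ is strongly convex and agrees with $F^\psi$ at $0$ and near $x^*$. It therefore has the same minimizer and the same initial gap. Let

$$\mathcal P=\Big\{x\ge0:\sum_lx_l\le B\Big\},\qquad B=\|x^*\|_1.$$

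The numbers $c$, $B$ and $\Delta$ do not depend on $p$ or $\pi$.

*What the queries reveal.* Draw $\pi$ uniformly at random. We may assume that exactly $T$ queries are made. Let $K_t\subset\mathcal W$ consist of the subsequences of the first $t$ queried indices. This set is closed under taking nonempty prefixes.

Call the $t$-th query $(i,x)$ *good* if $x_w\le c$ for all $w\notin K_{t-1}$. For a good query and $w\notin K_{t-1}$, we also have $wi\notin K_{t-1}$. The term $\chi(x_w,x_{wi})$ then vanishes in a neighborhood of $x$.

Consider an ideal oracle that omits all terms with $w\notin K_{t-1}$ from its $t$-th answer. It agrees with the true oracle on good queries. Its $t$-th answer depends on $\pi$ only through the values on $K_t$.

Run the algorithm with the ideal oracle, and treat $\hat x$ as query $T+1$. Condition on the random seed and on the values of $\pi$ revealed before query $t$. Then the query is determined, and each unrevealed $\pi(w)$ is uniform on at least $p-|\mathcal W|$ coordinates. A point of $\mathcal P$ has at most $B/c$ coordinates larger than $c$. So the probability that some query is not good is at most

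$$\frac{(T+1)\,|\mathcal W|\,B}{c\,(p-|\mathcal W|)}.$$

Choose $p$ so that this is at most $1/2$.

If all queries are good, the true and ideal runs coincide. By Lemma 5, at least $n^jP_j(T)$ words lie outside $K_T$. For each of them, $x_w^*-\hat x_w\ge\zeta/2$. Since $h(\hat x)\ge\frac12\|\hat x-x^*\|^2$,

$$\mathbb Eh(\hat x)\ge\frac1{16}n^j\zeta^2P_j(T).$$

Apply (10) and $\Delta\le1/(2n)$. The bound holds on average over $\pi$, and hence for some $\pi$. ∎

As usual for such bounds, the dimension is large. This is compatible with Section 3, whose gradient counts depend on neither $p$ nor $\Gamma$.

To evaluate $P_j$, note that $\mathbb P\{U_1>(1-a)n\}\ge a$ for $a\in(0,1]$. Consequently,

$$P_j(T)\ge a^j\quad\text{whenever }T\le(1-a)jn.\tag{11}$$

**Corollary 3.** *In the setting of Theorem 3, let $\nu\ge e^2$. Every algorithm that makes at most $T$ queries has, on some instance,*
$$\mathbb Eh(\hat x)\ge\frac\Delta{128\log\nu}\,(C\nu\log\nu)^{-T/n}.$$

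*Proof.* Take $a=1/\log\nu\le1/2$ and $j=\lfloor T/((1-a)n)\rfloor+1$. Then (11) applies and $j-1\le(1+2a)T/n$. Theorem 3 gives the lower bound $\frac{a\Delta}{128}(256\nu\log\nu)^{-(j-1)}$. Finally, $(256\nu\log\nu)^{2a}$ is bounded by a universal constant. ∎

Corollaries 2 and 3 show that, for $\kappa\ge10$ and $n/\kappa^2$ above a universal constant, the optimal per-pass factor under (S) is

$$\Theta\Big(\frac{\kappa^2}{n\log(n/\kappa^2)}\Big).$$

Since (C) implies (S), they also give $\Theta(1/(n\log n))$ under the assumptions of [1] for each fixed $\kappa\geq10$. For a bounded number of passes the complexity can be identified as well.

**Corollary 4.** *Assume (C), with $\kappa\ge10$ and $\nu=n/\kappa\to\infty$. Fix a non-integer $s>0$. The least number of gradient evaluations that guarantees $\mathbb Eh\le\nu^{-s}\Delta$ on all instances is $(\lceil s\rceil+o(1))\,n$. It is attained without projections, using $O(\Gamma^2\sqrt\kappa\log(2\kappa)\log\nu)$ LO calls.*

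*Proof.* Let $j=\lceil s\rceil$. Apply Theorem 2(ii) $j$ times with $q=\nu^{-s/j}$. Each application costs $n+O(n\nu^{s/j-1})=n+o(n)$ evaluations.

Conversely, fix $t<j$ and allow at most $tn$ queries. Theorem 3 and (11) give an error of at least $\frac\Delta{128}(1-t/j)^j(256\nu)^{1-j}$. Because $s>j-1$, this exceeds $\nu^{-s}\Delta$ for large $\nu$. ∎

## 5 Conclusion and Future Work

Stochastic away-step and pairwise Frank-Wolfe methods can converge linearly with a fixed batch size and a number of LO calls that does not depend on $n$. For large sums of smooth components, their per-pass factor is within a universal constant of the best possible for any first-order method.

Three limitations remain. For convex components and growing $\kappa$, our upper and lower per-pass factors differ by $O(\min\{\kappa,\log(n/\kappa)\})$. This does not affect the leading term of the gradient complexity as $n/\kappa\to\infty$. We claim no optimality when $n\lesssim\kappa$, or for the number of LO calls. Finally, Algorithm 1 stores $n$ gradients, as SAGA does, and we do not know whether its rate is attainable with less memory.
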